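\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, latexsym}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent\textbf{Proof}.}{\hspace{\fill}$\Box$\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{The generic number of solutions to a parametric boundary optimal control problem with unbounded constraint sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Abstract.} {\small We consider a nonconvex semilinear elliptic boundary control problem in the plane with a monotone one-sided mixed constraint. We ask how many global solutions survive a generic perturbation of a single parameter. For a generic boundary source in $L^2$, or a generic constraint bound in $L^2$, there is exactly one. For a generic weight of the control cost in $L^\infty$ there are finitely many, and their controls have the same absolute value. Suppose that the boundary and the elliptic coefficients are smooth, the other data obey unit bounds, and the weight lies in $[\gamma,1]$. Then the logarithm of the largest possible generic number of solutions has the exact order $\sqrt{\gamma^{-1}\log\gamma^{-1}}$ as $\gamma\to0$.}

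\medskip

\noindent {\bf Key words.} Parametric optimal control, solution stability, generic uniqueness, number of global minimizers, boundary control, mixed pointwise constraint.

\noindent {\bf AMS Subject Classifications.} 49K20 $\cdot$ 49K40 $\cdot$ 90C31.

\section{Introduction}

Let $\Omega\subset\mathbb R^2$ be a bounded domain whose boundary $\Gamma$ is of class $C^{1,1}$. We look for a control $u\in U:=L^2(\Gamma)$ and a state $y\in Y:=H^1(\Omega)\cap C(\overline\Omega)$ which
\begin{equation}\label{P1}
\text{minimize}\quad J(y,u,\alpha):=\int_\Omega L(x,y)\,dx+\int_\Gamma\big(\ell(x,y)+\alpha u^2\big)\,d\sigma
\end{equation}
subject to
\begin{align}
&\begin{cases}
Ay+f(x,y)=0 &\text{in }\Omega,\\
\partial_{n_A}y=u+\lambda^{(1)} &\text{on }\Gamma,
\end{cases}\label{P2}\\
&g(x,y)+u+\lambda^{(2)}\le0\quad\text{a.e. on }\Gamma.\label{P3}
\end{align}
Here $Ay=-\sum_{i,j}D_j(a_{ij}D_iy)+a_0y$, and $\partial_{n_A}$ is the outward conormal derivative. The parameters are the \emph{weight} $\alpha$, the \emph{source} $\lambda^{(1)}$ and the \emph{bound} $\lambda^{(2)}$, with
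$$\alpha\in\Pi:=\{\alpha\in L^\infty(\Gamma):\operatorname{ess\,inf}\alpha>0\},\qquad \lambda=(\lambda^{(1)},\lambda^{(2)})\in\Lambda:=(L^2(\Gamma))^2.$$
We write $K(\lambda)$ for the set of pairs satisfying \eqref{P2}--\eqref{P3}, $V(\alpha,\lambda)$ for the optimal value, and $S(\alpha,\lambda)\subset Y\times U$ for the set of global solutions.

This problem was studied by Son and Dao \cite{SD}. Their weight has the form $\varphi(\mu^{(2)})$, and their $L$ and $\ell$ may also depend on $\mu$. We keep $L$ and $\ell$ fixed and let the weight itself vary. They proved that $S$ is upper semicontinuous, and that it is continuous wherever the solution is unique. Earlier semicontinuity results are in \cite{KNR,Son}. Lipschitz stability for convex problems was obtained in \cite{AGMR}, and H\"older stability under second-order conditions in \cite{SD2}.

Uniqueness is known under a smallness condition on the adjoint state \cite{ADH}. In general it fails even for tracking functionals, as shown by Pighin \cite{Pighin} and by Christof and Hafemeyer \cite{CH}. For the problem \eqref{P1}--\eqref{P3}, the solution set may well be infinite.

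\begin{example}\label{ex1}{\rm Let $\Omega$ be the unit disc, $A=-\Delta+1$, $L=f=g=0$, $\alpha=1$ and $\lambda=(0,-1)$. The least eigenvalue $\kappa$ of the Dirichlet-to-Neumann map lies in $(0,1)$, and its eigenfunctions are the constants. For $\ell(y)=((y^2-1)^+)^2-\kappa^2y^2$ we get
$$J=\int_\Gamma(u^2-\kappa^2y^2)\,d\sigma+\int_\Gamma((y^2-1)^+)^2\,d\sigma\ge0 .$$
The optimal controls are all the constants in $[-\kappa,\kappa]$.}
\end{example}

This leads to the following question: \emph{how many solutions remain after a generic perturbation of one of the three parameters?}

The classical generic uniqueness theorems use perturbations which distinguish any two candidates, such as a linear term, a translation in the cost, or a change of the whole integrand; see \cite{Baranger,EL,IZ}. Their reasoning can be adapted to the source. The other two parameters do not distinguish candidates in this way. The bound has no first-order effect where the constraint is inactive, and the weight sees only $|u|$.

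We show that the bound nevertheless gives generic uniqueness in $L^2$, although not in $L^\infty$. The weight behaves differently. It leaves finitely many solutions, and for smooth, normalized problems with $\gamma\le\alpha\le1$ the largest possible number lies between
$$\exp\Big(c\sqrt{\gamma^{-1}\log\gamma^{-1}}\Big)\quad\text{and}\quad\exp\Big(C\sqrt{\gamma^{-1}\log\gamma^{-1}}\Big).$$
This is our main result. It needs no second-order condition and no assumption on the active set. We know of no earlier generic finiteness theorem, or count, for perturbations of the weight.

Several ingredients are borrowed. Genericity is deduced from Fort's theorem \cite{Fort}, and the comparison of parameter derivatives at two minimizers is the standard device of the works just cited. The upper bound encodes a solution by rounded increments of primitives, as in the entropy estimates of Kolmogorov and Tikhomirov \cite{KT}. Here the code turns out to determine the solution exactly. The lower bound uses a Kato-type inequality for the Dirichlet-to-Neumann map, in the spirit of \cite{Kato,CM}.

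\textbf{The paper is organized as follows.} Section \ref{S2} lists the assumptions and the theorems. Section \ref{S3} collects compactness and optimality properties, a counting lemma and some boundary estimates. The theorems are proved in Section \ref{S4}.

\section{Assumptions and statement of main results}\label{S2}

\noindent(\textbf{A1}) $L:\Omega\times\mathbb R\to\mathbb R$ and $\ell:\Gamma\times\mathbb R\to\mathbb R$ are Carath\'eodory functions of class $C^1$ in $y$. They are integrable at $y=0$ and bounded below by integrable functions of $x$.

\smallskip
\noindent(\textbf{A2}) The matrix $(a_{ij})$ is symmetric, uniformly positive definite and Lipschitz on $\overline\Omega$. Moreover, $0\le a_0\in L^\infty(\Omega)$, and $a_0>0$ on a set of positive measure.

\smallskip
\noindent(\textbf{A3}) $f:\Omega\times\mathbb R\to\mathbb R$ and $g:\Gamma\times\mathbb R\to\mathbb R$ are Carath\'eodory functions. They are of class $C^1$ and nondecreasing in $y$, and they vanish at $y=0$.

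\smallskip
\noindent(\textbf{A4}) For each $M>0$ there is $C_M$ such that, for a.a.\ $x$, the functions $L_y,\ell_y,f_y,g_y$ are bounded by $C_M$ in absolute value and $C_M$-Lipschitz in $y\in[-M,M]$.

\smallskip
These are the hypotheses of \cite{SD} at a fixed value of $\mu$. Only the sharp count requires two more.

\smallskip
\noindent(\textbf{B1}) $\Gamma$ is of class $C^\infty$ and $a_{ij},a_0\in C^\infty(\overline\Omega)$.

\smallskip
\noindent(\textbf{B2}) (A4) holds with $C_M=1$ for all $M$, and $|\lambda^{(1)}|,|\lambda^{(2)}|\le1$ a.e.

\smallskip
A multifunction $F$ between metric spaces is \emph{upper semicontinuous} at $v$ if each open set containing $F(v)$ contains $F(v')$ for all $v'$ near $v$. It is \emph{lower semicontinuous} at $v$ if, whenever $v_k\to v$, each point of $F(v)$ is a limit of points of $F(v_k)$. It is \emph{continuous} if it has both properties. A set is \emph{residual} if it contains a countable intersection of dense open sets. Residual subsets of $\Pi$ and of $L^2(\Gamma)$ are dense.

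\begin{theorem}\label{T1}
Assume {\rm(A1)--(A4)}. Let $i\in\{1,2\}$ and regard $S$ as a multifunction of $\lambda^{(i)}\in L^2(\Gamma)$ alone, the other two parameters being fixed arbitrarily. Then:
\begin{itemize}
\item[\rm(i)] it is continuous at a point if and only if the solution at that point is unique;
\item[\rm(ii)] the solution is unique for all $\lambda^{(i)}$ in a residual subset of $L^2(\Gamma)$.
\end{itemize}
\end{theorem}

In particular, the sufficient condition for continuity in \cite[Theorem 2.1]{SD} is also necessary.

\begin{theorem}\label{T2}
Assume {\rm(A1)--(A4)}. Then:
\begin{itemize}
\item[\rm(i)] for each $\lambda\in\Lambda$, the map $S(\cdot,\lambda)$ is continuous at every point of a residual subset of $\Pi$;
\item[\rm(ii)] if $S(\cdot,\lambda)$ is continuous at $\alpha$, then $S(\alpha,\lambda)$ is finite and all optimal controls have the same absolute value a.e.
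\end{itemize}
Moreover, each point of $\Pi\times\Lambda$ has a neighborhood in which the cardinalities in {\rm(ii)} are bounded.
\end{theorem}

\begin{theorem}\label{T3}
Assume {\rm(A2)} and {\rm(B1)}. There are $c,C,\gamma_0>0$, depending only on $\Omega$ and $A$, such that the following holds for $0<\gamma\le\gamma_0$ and
$$n:=\sqrt{\gamma^{-1}\log\gamma^{-1}} .$$
\begin{itemize}
\item[\rm(i)] If {\rm(A1)--(A4)} and {\rm(B2)} hold, $\gamma\le\alpha\le1$, and $S(\cdot,\lambda)$ is continuous at $\alpha$, then
$$\#S(\alpha,\lambda)\le\exp(Cn).$$
\item[\rm(ii)] Let $L=f=g=0$. There are $\ell$ and $\bar\lambda=(0,\bar\lambda^{(2)})$ satisfying {\rm(A1)--(A4)} and {\rm(B2)}, and an integer $m\ge cn$, such that
$$\#S\big(\alpha,(0,\lambda^{(2)})\big)=2^m$$
for all $(\alpha,\lambda^{(2)})$ in a neighborhood of $(2\gamma,\bar\lambda^{(2)})$ in $L^\infty(\Gamma)\times L^\infty(\Gamma)$. These solutions depend continuously on $(\alpha,\lambda^{(2)})$, and the constraint is active on a set of positive measure.
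\end{itemize}
\end{theorem}

Part (ii) also shows that Theorem \ref{T1} becomes false for $i=2$ if $L^2(\Gamma)$ is replaced by $L^\infty(\Gamma)$. The function $\ell$ in (ii) is built for the purpose and depends on $\gamma$. We do not claim that tracking functionals attain the bound, and we do not determine the best constants $c$ and $C$.

\begin{example}{\rm Let $A=-\Delta+1$, $f=y^3$, $\ell=0$ and $L=(y-y_d)^2$ with an arbitrary fixed $y_d\in L^\infty(\Omega)$. Let $g=y$ or $g=0$. Then (A1)--(A4) hold. However large the target is, a generic bound in $L^2(\Gamma)$ gives one solution and a generic weight gives finitely many. If $g=0$ and $\lambda^{(2)}\ge0$, then all admissible controls are nonpositive, so a generic weight gives exactly one.}
\end{example}

\section{Auxiliary results}\label{S3}

From now on (A1)--(A4) are in force. We write $|E|$ for the length of $E\subset\Gamma$, $\|\cdot\|_\infty$ for the supremum norm, and $a(\cdot,\cdot)$ for the bilinear form of $A$, which is coercive on $H^1(\Omega)$. The variable $x$ is often omitted. The first lemma is standard; see \cite[Theorem 3.1]{Casas}, \cite[Theorem 4.7]{Tr} and \cite[Lemma 3.1]{SD}.

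\begin{lemma}\label{L1}
Let $h,k$ satisfy the conditions imposed on $f,g$. For $\vartheta\in L^2(\Omega)$ and $\psi\in U$, the problem
$$A\xi+h(x,\xi)=\vartheta\ \text{ in }\Omega,\qquad\partial_{n_A}\xi+k(x,\xi)=\psi\ \text{ on }\Gamma$$
has a unique solution $\xi\in Y$. It satisfies $\|\xi\|_Y\le C_0(\|\vartheta\|_{L^2(\Omega)}+\|\psi\|_U)$, where $C_0$ depends only on $\Omega$ and $A$. Weak convergence of $\psi$ in $U$ implies strong convergence of $\xi$ in $Y$.
\end{lemma}

For $\vartheta=0$, we denote this solution by $R(\psi)$ if $(h,k)=(f,g)$, and by $G\psi$ if $h=k=0$. The elements of $K(\lambda)$ are exactly the pairs
\begin{equation}\label{param}
y=R(w+\lambda^{(1)}),\qquad u=w-g(y),\qquad\text{where } w\in U,\ w\le-\lambda^{(2)}.
\end{equation}
The next lemma is a version of \cite[Theorem 2.1]{SD} for almost optimal pairs.

\begin{lemma}\label{L2}
Let $(\alpha_k,\lambda_k)\to(\alpha,\lambda)$ in $\Pi\times\Lambda$. If $(y_k,u_k)\in K(\lambda_k)$ and $J(y_k,u_k,\alpha_k)-V(\alpha_k,\lambda_k)\to0$, then a subsequence converges in $Y\times U$ to a point of $S(\alpha,\lambda)$. Hence $S$ has nonempty compact values and is upper semicontinuous and locally bounded.
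\end{lemma}

\begin{proof}
Replacing $w$ in \eqref{param} by $w+\lambda^{(2)}-\lambda_k^{(2)}$, we approximate any point of $K(\lambda)$ by points of $K(\lambda_k)$. Thus $\limsup V(\alpha_k,\lambda_k)\le V(\alpha,\lambda)$, and $\{u_k\}$ is bounded by (A1). Along a subsequence, $u_k\rightharpoonup u$ and $y_k\to y$, with $(y,u)\in K(\lambda)$. The terms with $L$ and $\ell$ converge, and $\int_\Gamma(\alpha_k-\alpha)u_k^2\to0$. By weak lower semicontinuity, $(y,u)$ is optimal and $\int_\Gamma\alpha u_k^2\to\int_\Gamma\alpha u^2$. Therefore $u_k\to u$.
\end{proof}

Let $\mathcal J(w,\alpha,\lambda^{(1)})$ be the cost of the pair \eqref{param}, defined for all $w\in U$. By the implicit function theorem, $R:U\to Y$ is of class $C^1$, and hence so is $\mathcal J$. Define the adjoint state $p\in Y$ by
\begin{equation}\label{adj}
Ap+f_y(y)p=L_y(y),\qquad \partial_{n_A}p+g_y(y)p=\ell_y(y)-2\alpha u\,g_y(y).
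\end{equation}
Testing the linearized equation of $R$ with $p$ gives
\begin{equation}\label{grad}
\nabla_w\mathcal J=p|_\Gamma+2\alpha u,\qquad\nabla_\alpha\mathcal J=u^2,\qquad\nabla_{\lambda^{(1)}}\mathcal J=p|_\Gamma .
\end{equation}
The first-order condition on the convex set $\{w\le-\lambda^{(2)}\}$ shows that every solution satisfies
\begin{equation}\label{proj}
u=\min\Big\{-\frac{p}{2\alpha},\ -\lambda^{(2)}-g(y)\Big\}\quad\text{a.e. on }\Gamma .
\end{equation}

\begin{lemma}\label{L3}
Let $(y_1,u_1),(y_2,u_2)\in S(\alpha,\lambda)$ have adjoint states $p_1,p_2$. Put $d=\|y_1-y_2\|_\infty$ and $q=p_1-p_2$.
\begin{itemize}
\item[\rm(i)] We have $\|u_1-u_2\|_\infty\le Md$, where $M$ is independent of the two solutions and locally bounded in $(\alpha,\lambda)$.
\item[\rm(ii)] If {\rm(B2)} holds and $\gamma\le\alpha\le1$, then, with $C=C(\Omega,A)$,
$$\|q\|_\infty+\|Aq\|_\infty+\|\partial_{n_A}q\|_\infty\le Cd,\qquad |u_1-u_2|\le\frac{|q|}{2\gamma}+d\quad\text{a.e.}$$
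\end{itemize}
\end{lemma}

\begin{proof}
For a solution, put $\zeta=2\alpha(\lambda^{(2)}+g(y))$ and $e=-p-2\alpha u$. By \eqref{proj} and \eqref{adj},
$$e=(\zeta-p)^+,\qquad \partial_{n_A}p=\ell_y(y)+g_y(y)e .$$
Write $[h]=h(y_1)-h(y_2)$. There is a measurable $\beta:\Gamma\to[0,1]$ with $e_1-e_2=\beta(2\alpha[g]-q)$. Hence
\begin{equation}\label{qeq}
\begin{cases}
Aq+f_y(y_1)q=[L_y]-[f_y]p_2,\\
\partial_{n_A}q+\beta g_y(y_1)q=[\ell_y]+2\alpha\beta g_y(y_1)[g]+[g_y]e_2 .
\end{cases}
\end{equation}
Moreover, \eqref{proj} gives $|u_1-u_2|\le|q|/(2\alpha)+|[g]|$.

By Lemmas \ref{L1} and \ref{L2}, the norms $\|y_i\|_\infty$, $\|p_2\|_\infty$ and $\|e_2\|_U$ are locally bounded in $(\alpha,\lambda)$. Lemma \ref{L1} applied to \eqref{qeq} now proves (i).

In case (ii), the weak comparison principle gives $y\le R(\lambda^{(1)}-\lambda^{(2)})\le C$, so $\zeta^+\le C$. Write $e=\zeta^+-\beta'p$ with $0\le\beta'\le1$. Then
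$$\partial_{n_A}p+\beta'g_y(y)p=\ell_y(y)+g_y(y)\zeta^+ ,$$
and Lemma \ref{L1} yields $\|p\|_\infty+\|e\|_\infty\le C$. The right-hand sides in \eqref{qeq} are therefore bounded by $Cd$. This bounds first $\|q\|_\infty$ and then the other two norms.
\end{proof}

We identify $\Gamma$ with $[0,|\Gamma|)$ by running through its components one after another at unit speed. For $\eta>0$, set
$$\omega(\eta):=\sup\Big\{\|Gv\|_\infty:\ |v|\le1,\ \ \sup_\tau\Big|\int_0^\tau v\Big|\le2\eta\Big\}.$$
A uniformly bounded sequence whose primitives tend to zero converges weakly to zero in $U$. By Lemma \ref{L1}, $\omega(\eta)\to0$ as $\eta\to0$.

For a solution $(y,u)$, let
$$Z_u:=\{x\in\Gamma:\ u<0,\ \ g(y)+u+\lambda^{(2)}<0\}.$$
By \eqref{proj},
\begin{equation}\label{pin}
p=2\alpha|u|\quad\text{a.e. on }Z_u .
\end{equation}
The following lemma underlies both the finiteness and the upper bound.

\begin{lemma}\label{L4}
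Let $\mathcal S\subset S(\alpha,\lambda)$ be a nonempty set of solutions with a common absolute value $|u|=\rho$. Let $W_0,\dots,W_T$ be a measurable partition of $\Gamma$. Suppose that $M_t,\eta_t>0$ and $\theta_t\in(0,1]$ satisfy:
\begin{itemize}
\item[\rm(a)] $|u-u'|\le M_t\|y-y'\|_\infty$ a.e.\ on $W_t$, for all $(y,u),(y',u')\in\mathcal S$;
\item[\rm(b)] $|Z_u\cap W_t|\le\theta_t|\Gamma|$ for all $(y,u)\in\mathcal S$;
\item[\rm(c)] $\sum_tM_t\,\omega(\eta_t)\le1/16$.
\end{itemize}
Then $\mathcal S$ is finite and
$$\log\#\mathcal S\le|\Gamma|\sum_{t=0}^T\frac{\theta_t}{\eta_t}\Big(1+\log\frac1{\theta_t}\Big).$$
\end{lemma}

\begin{proof}
For $(y,u)\in\mathcal S$, put
$$r_u:=\min\{\rho,\,-\lambda^{(2)}-g(y)\}-u .$$
Then $0\le r_u\le2\rho$, and $r_u=0$ outside $Z_u$. For $k\in\mathbb Z$, define
$$W_{t,k}:=\{x\in W_t:\ 2^kM_t\le2\rho<2^{k+1}M_t\},\qquad v^u_{t,k}:=\frac{r_u\mathbf 1_{W_{t,k}}}{2^{k+1}M_t},$$
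so that $0\le v^u_{t,k}\le1$. Let $F^u_{t,k}(\tau)=\int_0^\tau v^u_{t,k}$.

Fix $(t,k)$ and put $\tau_0=0$. For each integer $1\le j\le|W_{t,k}|/\eta_t$, let $\tau_j$ be the first point with $|W_{t,k}\cap[0,\tau_j]|=j\eta_t$. These points do not depend on $u$. The \emph{code} of $u$ is the family of numbers
$$\big\lfloor F^u_{t,k}(\tau_j)/\eta_t\big\rfloor-\big\lfloor F^u_{t,k}(\tau_{j-1})/\eta_t\big\rfloor\in\{0,1\},$$
indexed by all $(t,k,j)$.

\smallskip
\emph{Claim 1. The number of codes obeys the stated bound.}

For fixed $t$ the sets $W_{t,k}$ are disjoint. Hence there are at most $B=|\Gamma|/\eta_t$ digits. By (b), at most $\theta_tB$ of them equal $1$. Give a word with $i$ ones the mass $\theta_t^{\,i}$. The total mass of all words is at most $(1+\theta_t)^B$. So the number of possible words is at most
$$\theta_t^{-\theta_tB}(1+\theta_t)^B\le\exp\big(\theta_tB(1+\log(1/\theta_t))\big).$$
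Multiplying over $t$ proves the claim.

\smallskip
\emph{Claim 2. Two solutions with the same code coincide.}

Let $(y,u)$ and $(y',u')$ have the same code. At every point $\tau$, the numbers $F^u_{t,k}(\tau)$ and $F^{u'}_{t,k}(\tau)$ lie in a common interval of length $2\eta_t$. This is also true when $|W_{t,k}|<\eta_t$. Hence
$$\|G(v^u_{t,k}-v^{u'}_{t,k})\|_\infty\le\omega(\eta_t)\quad\text{for all }t,k.$$
Suppose that $d:=\|y-y'\|_\infty>0$, and let $W$ be the union of the sets $W_{t,k}$ with $2^k\le d$. At a.e.\ point of $W_t$ where $u\ne u'$, we have $0<2\rho=|u-u'|\le M_td$. Thus $u=u'$ a.e.\ outside $W$. Since $g$ is nondecreasing and locally Lipschitz, the definition of $r_u$ gives
$$u-u'=-\kappa\,(y-y')-\mathbf 1_W(r_u-r_{u'})\quad\text{with }0\le\kappa\in L^\infty(\Gamma).$$
Put $z=-G(\mathbf 1_W(r_u-r_{u'}))$. By (c),
$$\|z\|_\infty\le\sum_t\sum_{2^k\le d}2^{k+1}M_t\,\omega(\eta_t)\le\frac d4 .$$
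Write $f(y)-f(y')=b\,(y-y')$ with $0\le b\in L^\infty(\Omega)$. The function $\xi=y-y'-z$ solves
$$A\xi+b(\xi+z)=0,\qquad\partial_{n_A}\xi+\kappa(\xi+z)=0 .$$
Testing with $(\xi-\|z\|_\infty)^+$ and with $(-\xi-\|z\|_\infty)^+$ shows that $|\xi|\le\|z\|_\infty$. Therefore $d\le2\|z\|_\infty\le d/2$, which is impossible. So $y=y'$, and $u=u'$ by (a).
\end{proof}

For the rest of this section we assume (B1). Let $\mathcal D$ be the Dirichlet-to-Neumann map of $A$. Its inverse is $v\mapsto(Gv)|_\Gamma$. By the symmetry of $a(\cdot,\cdot)$,
\begin{equation}\label{sym}
\int_\Gamma\mathcal D\psi\;Gv=\int_\Gamma\psi v\qquad(\psi\in C^\infty(\Gamma),\ v\in U).
\end{equation}
We use the following classical facts; see \cite{LU} and \cite[Chapter 7 and Chapter 13, \S8]{Taylor}.
\begin{itemize}
\item $\mathcal D$ and $\mathcal D^{-1}$ are classical pseudodifferential operators on $\Gamma$ of orders $1$ and $-1$. The principal symbol of $\mathcal D$ is $a_*(x)|\xi|$, where $a_*=\det(a_{ij})^{1/2}$.
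\item Consequently, the kernel of $\mathcal D$ is $O(|x-x'|^{-2})$ off the diagonal, and that of $\mathcal D^{-1}$ is $(\pi a_*(x))^{-1}\log(1/|x-x'|)+O(1)$.
\item An operator of order $r$ maps $H^s$ to $H^{s-r}$ and $C_*^s$ to $C_*^{s-r}$ for all real $s$. Here $\|v\|_{C_*^s}=\sup_{k\ge0}2^{ks}\|\Delta_kv\|_\infty$, where $\Delta_k$ are the Littlewood--Paley blocks. Moreover, $L^\infty\subset C^0_*$, and
$$|q(\tau+h)+q(\tau-h)-2q(\tau)|\le C|h|\,\|q\|_{C^1_*}$$
on each component of $\Gamma$.
\end{itemize}

Fix $\psi_*\in C^\infty(\mathbb R)$ with $0\le\psi_*\le1$ and $\{\psi_*>0\}=(-1,1)$. A \emph{bump of radius $h$} is a function $\psi_*((\tau-\tau_0)/h)$ of arc length on one component of $\Gamma$, extended by zero.

\begin{lemma}\label{L5}
Assume {\rm(B1)}. There are $C,h_0>0$, depending only on $\Omega$ and $A$, with the following properties.
\begin{itemize}
\item[\rm(i)] $\omega(\eta)\le C\eta\log(1/\eta)$ for $0<\eta\le1/2$.
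\item[\rm(ii)] If $q\in Y$ vanishes at both ends of an arc $I\subset\Gamma$, then
$$|q|\le C|I|\big(\|Aq\|_\infty+\|\partial_{n_A}q\|_\infty\big)\quad\text{on }I.$$
\item[\rm(iii)] If $\psi$ is a bump of radius $h\le h_0$, then $G\psi>0$ on $\overline\Omega$ and
$$|\mathcal D\psi|\le\frac{C}{h^2\log(1/h)}\,G\psi\quad\text{on }\Gamma .$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $v$ be as in the definition of $\omega(\eta)$. On each component, $v$ is the sum of a constant of size $O(\eta)$ and the derivative of a periodic function of size $O(\eta)$. Thus $\|v\|_{C_*^{-1}}\le C\eta$, while $\|v\|_{C^0_*}\le C$. Hence $\|\Delta_k\mathcal D^{-1}v\|_\infty\le C\min\{\eta,2^{-k}\}$. Sum over $k$ and apply the maximum principle.

(ii) We may assume $\|Aq\|_\infty+\|\partial_{n_A}q\|_\infty=1$. By elliptic regularity for the Neumann problem, $q-G(\partial_{n_A}q)$ is bounded in $W^{2,3}(\Omega)\subset C^1(\overline\Omega)$. Hence $\|q\|_{C^1_*(\Gamma)}\le C$. Let $|q|$ attain its maximum over $I$ at $\tau$, and let $h$ be the distance from $\tau$ to the nearer end. One of the values $q(\tau\pm h)$ is zero, and the other has modulus at most $|q(\tau)|$. So
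$$|q(\tau)|\le|q(\tau+h)+q(\tau-h)-2q(\tau)|\le Ch .$$

(iii) Let $x_0$ be the center of the bump and put $r=h+|x-x_0|$. We have
$$\|\mathcal D\psi\|_\infty^2\le C\|\mathcal D\psi\|_{L^2}\|\mathcal D\psi\|_{H^1}\le C\|\psi\|_{H^1}\|\psi\|_{H^2}\le Ch^{-2}.$$
Together with the kernel bound, this gives $|\mathcal D\psi(x)|\le Ch/r^2$ on $\Gamma$.

Put $z=G\psi\ge0$. By the form of the kernel of $\mathcal D^{-1}$, there is a small fixed $r_0\in(0,1/2)$ with $z(x)\ge ch\log(1/r)$ whenever $x\in\Gamma$ and $r\le r_0$. Fix finitely many nonzero smooth functions $\chi\ge0$ on $\Gamma$ such that each arc of length $r_0$ contains the support of one of them. For $h\le r_0/2$, one of these functions satisfies $\partial_{n_A}z+\chi z\ge ch\chi$. By comparison, $z\ge ch\,z_\chi$, where
$$Az_\chi=0,\qquad\partial_{n_A}z_\chi+\chi z_\chi=\chi .$$
The strong maximum principle and Hopf's lemma give $z_\chi>0$ on $\overline\Omega$. Therefore $z\ge c'h$ on $\overline\Omega$.

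It follows that $|\mathcal D\psi|/z\le C/(r^2\log(1/r))$ for $h\le r\le r_0$, and $|\mathcal D\psi|/z\le C$ for $r>r_0$. Since $r^2\log(1/r)$ increases on $(0,1/2]$, the assertion follows.
\end{proof}

\section{Proof of the main results}\label{S4}

We use Fort's theorem \cite{Fort}: an upper semicontinuous multifunction between metric spaces, with nonempty compact values, is continuous at every point of a residual set. By Lemma \ref{L2}, it applies to $S$ as a function of any one parameter. This proves Theorem \ref{T2}(i), and reduces Theorem \ref{T1}(ii) to Theorem \ref{T1}(i).

\begin{lemma}\label{L6}
Let $\pi$ stand for $\alpha$ or $\lambda^{(1)}$, the other parameters being fixed. If $S$ is lower semicontinuous in $\pi$ at $\bar\pi$, then $\nabla_\pi\mathcal J$ takes the same value at all solutions for $\bar\pi$.
\end{lemma}

\begin{proof}
The admissible set for $w$ in \eqref{param} does not depend on $\pi$. Let $w,w'$ be optimal for $\bar\pi$, let $v$ be a direction, and let $t_k\downarrow0$. There are $w_k\to w$ which are optimal for $\bar\pi+t_kv$. Then
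$$\mathcal J(w_k,\bar\pi+t_kv)-\mathcal J(w_k,\bar\pi)\le\mathcal J(w',\bar\pi+t_kv)-\mathcal J(w',\bar\pi).$$
Divide by $t_k$ and let $k\to\infty$. Since $\mathcal J$ is of class $C^1$, we get $\langle\nabla_\pi\mathcal J(w,\bar\pi)-\nabla_\pi\mathcal J(w',\bar\pi),v\rangle\le0$ for every $v$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{T1}(i)}

\smallskip
Uniqueness implies continuity by Lemma \ref{L2}. We prove the converse.

\emph{The case $i=1$.} By Lemma \ref{L6} and \eqref{grad}, any two solutions satisfy $p_1=p_2$ on $\Gamma$. Then \eqref{proj} and the monotonicity of $g$ give $(u_1-u_2)(y_1-y_2)\le0$ on $\Gamma$. Testing the difference of the state equations with $y_1-y_2$ yields $y_1=y_2$. Hence $u_1=u_2$.

\emph{The case $i=2$.} Let $(y_1,u_1)\ne(y_2,u_2)$ belong to $S(\alpha,\lambda)$, and put $w_j=u_j+g(y_j)$. By \eqref{param}, $w_1\ne w_2$. After relabeling, $E=\{w_2-w_1\ge\delta\}$ has positive measure for some $\delta>0$. Choose $E_k\subset E$ with $0<|E_k|\to0$. Define $\lambda_k$ by replacing $\lambda^{(2)}$ with $-w_1$ on $E_k$. Then $\lambda_k\to\lambda$ in $\Lambda$ and
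$$(y_1,u_1)\in K(\lambda_k)\subset K(\lambda).$$
Consequently $S(\alpha,\lambda_k)\subset S(\alpha,\lambda)$. Every $(y,u)\in S(\alpha,\lambda_k)$ satisfies $u+g(y)\le w_2-\delta$ on $E_k$. By Lemma \ref{L3}(i),
$$\delta\le\|u+g(y)-w_2\|_\infty\le C\|y-y_2\|_\infty ,$$
with $C$ independent of $k$. Thus $(y_2,u_2)$ is not a limit of points of $S(\alpha,\lambda_k)$, and lower semicontinuity fails. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{T2}(ii)}

\smallskip
By Lemma \ref{L6} and \eqref{grad}, $u^2$ is the same for all solutions. Take $M$ from Lemma \ref{L3}(i), and choose $\eta$ with $M\omega(\eta)\le1/16$. Lemma \ref{L4} with $T=0$ and $\theta_0=1$ gives $\log\#S(\alpha,\lambda)\le|\Gamma|/\eta$. Since $M$ is locally bounded, this also proves the last assertion of the theorem. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{T3}}

\smallskip
Below, $c$ and $C$ depend only on $\Omega$ and $A$, and $\gamma$ is small. In particular, $1\le n\le1/\gamma$ and
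\begin{equation}\label{ngamma}
\gamma n^2=\log(1/\gamma)\ge\max\{1,\log n\}.
\end{equation}

\noindent\textbf{(i) The upper bound}

\smallskip
By Theorem \ref{T2}, the set $S=S(\alpha,\lambda)$ is finite and $|u|=\rho$ on it. Fix Borel representatives of $\alpha$ and $\rho$. Removing null sets, we may assume by \eqref{pin} that each $Z_u$ is a Borel set and that $p=2\alpha\rho$ at \emph{every} point of $Z_u$.

Our plan is to select a large subfamily whose adjoint states agree at many points. This improves the constants in Lemma \ref{L4}(a).

Put $l_t=2^t/n$, and let $T$ be the least integer with $l_T>1$. For $0\le t<T$, split $\Gamma$ into at most $C/l_t$ arcs of length at most $l_t$. We call them the cells of generation $t$. Put $\delta_t=8^{-t-1}/2$.

Mark all cells of all generations independently at random, as follows. With probability $1/2$ the cell $I$ receives no marks, and we put $\hat I=\emptyset$. Otherwise it receives two independent, uniformly distributed marks, and $\hat I$ is the closed subarc of $I$ between them. Call an outcome \emph{good for $u$} if all marks lie in $Z_u$ and
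$$|Z_u\cap(I\setminus\hat I)|\le2\delta_t|I|\quad\text{for every $t<T$ and every cell $I$ of generation $t$.}$$

\emph{Claim 1. Some outcome is good for all members of a set $\mathcal S\subset S$ with $\#\mathcal S\ge\exp(-Cn)\,\#S$.}

Fix $u$ and a cell $I$ of generation $t$. If $|Z_u\cap I|\le2\delta_t|I|$, the requirements on $I$ hold when it receives no marks. Otherwise consider the initial and the final portion of $Z_u\cap I$, each of measure $\delta_t|I|$. The requirements hold when the first mark falls in the initial portion and the second in the final one. In both cases the probability is at least $\delta_t^2/2$. By independence, the outcome is good for $u$ with probability at least
$$\exp\Big(-Cn\sum_{t\ge0}2^{-t}(t+1)\Big)\ge\exp(-C'n).$$
Summing over $u$ bounds from below the expected number of solutions for which the outcome is good. This proves the claim.

\smallskip
\emph{Claim 2. We have $\log\#\mathcal S\le Cn$.}

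Fix the outcome from Claim 1. For $t<T$, let $E_t$ be the union of the arcs $\hat I$ of generation $t$, and put $E_T=\Gamma$. Set $W_t=E_t\setminus\bigcup_{j<t}E_j$. For $t\ge1$ and $(y,u)\in\mathcal S$,
$$|Z_u\cap W_t|\le|Z_u\setminus E_{t-1}|\le8^{-t}|\Gamma| .$$
So condition (b) of Lemma \ref{L4} holds with $\theta_t=8^{-t}$, the case $t=0$ being trivial.

Take two members of $\mathcal S$, with $d$ and $q$ as in Lemma \ref{L3}. Both adjoint states equal $2\alpha\rho$ at every mark, so $q$ vanishes there. Lemmas \ref{L3}(ii) and \ref{L5}(ii) give $|q|\le Cl_td$ on $W_t$ for $t<T$. The same holds for $t=T$, because $\|q\|_\infty\le Cd$ and $l_T>1$. Since $\gamma n\le1$, Lemma \ref{L3}(ii) yields condition (a) with
$$M_t=\frac{C\,2^t}{\gamma n}.$$

Finally, let $\eta_t=\varepsilon5^{-t}/n$ with $0<\varepsilon<1/2$. By Lemma \ref{L5}(i) and \eqref{ngamma},
$$\sum_tM_t\,\omega(\eta_t)\le\frac{C\varepsilon}{\gamma n^2}\sum_{t\ge0}\Big(\frac25\Big)^t\Big(t\log5+\log n+\log\frac1\varepsilon\Big)\le C\varepsilon\log\frac1\varepsilon .$$
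Thus (c) holds for some $\varepsilon=\varepsilon(\Omega,A)$. Lemma \ref{L4} gives
$$\log\#\mathcal S\le\frac{|\Gamma|\,n}{\varepsilon}\sum_{t\ge0}\Big(\frac58\Big)^t(1+t\log8)\le Cn .$$
The two claims prove (i).

\bigskip
\noindent\textbf{(ii) The lower bound}

\smallskip
Fix a smooth, even, convex function $H$ with $H(\xi)=|\xi|$ for $|\xi|\ge1/2$. Then $H<1/2$ on $(-1/2,1/2)$. Hence
\begin{equation}\label{H}
2H(\xi)\le1+\xi^2,\quad\text{with equality only for }\xi=\pm1 .
\end{equation}
The next lemma allows us to split one minimizer into exactly two.

\begin{lemma}\label{L7}
Let $\psi$ be a bump of radius $h\le h_0$ and let $z=G\psi$. For $v\in U$, put
$$Q(v):=\int_\Gamma v^2-2\int_\Gamma(\mathcal D\psi)\,z\,H\Big(\frac{Gv}{z}\Big).$$
Then $Q(v)\ge-\int_\Gamma\psi^2$, with equality if and only if $v=\pm\psi$.
\end{lemma}

\begin{proof}
The function $z$ is smooth and positive on $\overline\Omega$. Put $y=Gv$ and $\zeta=y/z\in Y$. Let $\Psi\ge0$ be the smooth solution of $A\Psi=0$ with $\Psi|_\Gamma=\psi$. Set
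$$F=zH(\zeta),\qquad F_1=H'(\zeta),\qquad F_2=H(\zeta)-\zeta H'(\zeta).$$
Then $F=F_1y+F_2z$ and $\nabla F=F_1\nabla y+F_2\nabla z$. The product rule gives
$$a(y,F_1\Psi)+a(z,F_2\Psi)=a(F,\Psi)+\int_\Omega\Psi zH''(\zeta)\sum_{i,j}a_{ij}D_i\zeta D_j\zeta\ \ge\ a(F,\Psi).$$
By the equations for $y$, $z$ and $\Psi$, this means that
$$\int_\Gamma(\mathcal D\psi)F\le\int_\Gamma\psi\,(F_1v+F_2\psi).$$
On the arc $\{\psi>0\}$, write $v=\xi\psi$. By convexity and \eqref{H}, the last integrand satisfies
\begin{equation}\label{chain}
\psi^2\big(H(\zeta)+H'(\zeta)(\xi-\zeta)\big)\le\psi^2H(\xi)\le\tfrac12(\psi^2+v^2).
\end{equation}
Hence $Q(v)\ge\int_{\{\psi=0\}}v^2-\int_\Gamma\psi^2$.

Suppose that $Q(v)=-\int_\Gamma\psi^2$. Then $v=0$ outside the arc, and equality holds in \eqref{chain} a.e.\ on it. Thus $\xi=\pm1$, and the tangent of $H$ at $\zeta$ touches $H$ at $\xi$. This forces $H'(\zeta)=H'(\xi)=\xi$. Since $H'(\zeta)$ is continuous and the arc is connected, $\xi$ is constant. So $v=\pm\psi$.

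Conversely, $v=\pm\psi$ gives $\zeta=\pm1$, and equality follows from \eqref{sym}.
\end{proof}

Let $L=f=g=0$, $\lambda^{(1)}=0$ and $\bar\alpha=2\gamma$. Let $\Gamma_0$ be an arc making up half of a component of $\Gamma$. Put $\bar\lambda^{(2)}=-1$ on $\Gamma_0$ and $\bar\lambda^{(2)}=1$ elsewhere.

Take $h=C_1/n$ with a large constant $C_1$. For small $\gamma$ we have $h^2\log(1/h)\ge C_1^2\gamma/3$. By Lemma \ref{L5}(iii), we can fix $C_1$ so that every bump $\psi$ of radius $h$ satisfies
\begin{equation}\label{curv}
2\bar\alpha\,\|H''\|_\infty\,|\mathcal D\psi|\le G\psi\quad\text{on }\Gamma .
\end{equation}
Choose $m\ge cn$ such bumps $\psi_1,\dots,\psi_m$ with disjoint supports in $\Gamma_0$. We shall choose numbers $\varepsilon_1,\dots,\varepsilon_m\in(0,1/2)$ one after another. For $s\in\{\pm1\}^k$, write
$$u_*=-\mathbf 1_{\Gamma\setminus\Gamma_0},\qquad v_s=\sum_{i\le k}s_i\varepsilon_i\psi_i,\qquad u_s=u_*+v_s,\qquad y_s=Gu_s .$$

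\emph{Claim 1. For $0\le k\le m$ there are $\varrho_k>0$ and a bounded continuous function $\ell_k$ on $\Gamma\times\mathbb R$, smooth in $y$, such that:}
\begin{itemize}
\item[(1)] $|\partial_y\ell_k|\le1-2^{-k}$ and $|\partial_y^2\ell_k|\le1$;
\item[(2)] the strips $\Sigma_s=\{(x,y)\in\Gamma\times\mathbb R:|y-y_s(x)|\le\varrho_k\}$, $s\in\{\pm1\}^k$, are disjoint, and $\partial_y\ell_k=-2\bar\alpha\,\mathcal Dv_s$ on $\Sigma_s$;
\item[(3)] the optimal controls for $\ell_k$ at $(\bar\alpha,\bar\lambda)$ are exactly the $u_s$, $s\in\{\pm1\}^k$.
\end{itemize}

For $k=0$, take $\ell_0=0$ and $\varrho_0=1$. Suppose that $\ell_k$ has been constructed, and let $V_k$ be its optimal value. Put $\psi=\psi_{k+1}$ and $z=G\psi$. Let $\chi\in C_c^\infty(-\varrho_k,\varrho_k)$ equal $1$ on $[-\varrho_k/2,\varrho_k/2]$. For small $\varepsilon=\varepsilon_{k+1}$, define
$$\ell_{k+1}(x,y):=\ell_k(x,y)-2\bar\alpha\varepsilon^2\,\mathcal D\psi(x)\,z(x)\sum_{s\in\{\pm1\}^k}\chi\big(y-y_s(x)\big)\,H\Big(\frac{y-y_s(x)}{\varepsilon z(x)}\Big).$$

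The added term and its first derivative in $y$ are $O(\varepsilon)$, uniformly on $\Gamma\times\mathbb R$. The term is supported in the old strips, where $\partial_y^2\ell_k=0$. Where $|y-y_s|\le\varrho_k/2$, its second derivative has modulus at most $1$ by \eqref{curv}. In the rest of $\Sigma_s$ the term equals $-2\bar\alpha\varepsilon\,\mathcal D\psi\,\chi(y-y_s)|y-y_s|$, whose second derivative is $O(\varepsilon)$. Thus (1) holds for small $\varepsilon$.

The new states are $y_s\pm\varepsilon z$. Take $\varrho_{k+1}=\varepsilon\min_\Gamma z/4$. For small $\varepsilon$, the new strips are disjoint and lie in the regions $|y-y_s|\le\varrho_k/2$. On them, the argument of $H$ is within $1/4$ of $\pm1$. So $\partial_y\ell_{k+1}=-2\bar\alpha\,\mathcal D(v_s\pm\varepsilon\psi)$ there, which is (2).

Every solution for $\ell_{k+1}$ is optimal for $\ell_k$ up to an error $O(\varepsilon)$. By Lemma \ref{L2}, for small $\varepsilon$ its state satisfies $\|y-y_s\|_\infty\le\varrho_k/2$ for some $s$. Let $u=u_s+\varepsilon v$ be any admissible control whose state has this property. By (2) for $\ell_k$ and by \eqref{sym}, its cost for $\ell_{k+1}$ is
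$$V_k+2\bar\alpha\varepsilon\int_\Gamma u_*v+\bar\alpha\varepsilon^2Q(v).$$
The middle term is nonnegative, since admissibility forces $v\le0$ outside $\Gamma_0$. It vanishes for $v=\pm\psi$. These two choices are admissible, and for small $\varepsilon$ their states have the required property. Lemma \ref{L7} now gives (3). This proves Claim 1.

\smallskip
We take $\ell=\ell_m$. By (1), the assumptions (A1)--(A4) and (B2) hold with $\lambda=\bar\lambda$.

\smallskip
\emph{Claim 2. If $(\alpha,\lambda^{(2)})$ is close to $(\bar\alpha,\bar\lambda^{(2)})$ in $L^\infty(\Gamma)\times L^\infty(\Gamma)$, then the optimal controls are exactly}
$$\tilde u_s=\frac{\bar\alpha}{\alpha}\,v_s-\lambda^{(2)}\mathbf 1_{\Gamma\setminus\Gamma_0},\qquad s\in\{\pm1\}^m .$$

By Lemma \ref{L2}, the graph over $\Gamma$ of every optimal state lies in some $\Sigma_s$. For any control whose state has its graph in $\Sigma_s$, property (2) and \eqref{sym} give
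$$J=c_s+\int_\Gamma(\alpha u^2-2\bar\alpha v_su),\qquad c_s=V_m-\bar\alpha\int_\Gamma u_*^2+\bar\alpha\int_\Gamma v_s^2 .$$
Since $|v_s|\le1/2$ and $v_s=0$ outside $\Gamma_0$, the unique pointwise minimizer of the integrand under $u\le-\lambda^{(2)}$ is $\tilde u_s$. This control is close to $u_s$, so the graph of its state does lie in $\Sigma_s$. Its cost depends on $s$ only through $v_s^2$. Because the bumps have disjoint supports, $v_s^2$ does not depend on $s$. This proves Claim 2.

\smallskip
The $2^m$ controls $\tilde u_s$ are distinct and depend continuously on $(\alpha,\lambda^{(2)})$. Each makes the constraint active on $\Gamma\setminus\Gamma_0$. The proof of Theorem \ref{T3} is complete. \hfill$\Box$

\end{document}
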